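# The price of adapting to each class in multiclass nearest neighbor classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classifier of Puchkin and Spokoiny selects a separate number of neighbors for each of $M$ classes, but its analysis assumes that all class probabilities are equally smooth. We determine what can be achieved when they are not. We require $\alpha$-Hölder continuity with a fixed constant only of the classes that win by a small margin somewhere. The other classes may be rough. If the smooth classes are known, the usual rate $n^{-\alpha(1+\beta)/(2\alpha+d)}$ is attainable for every $M$, where $\beta$ is the margin exponent. If they are unknown and $M\ge4$, the minimax excess risk acquires the additional term $(M^{d/(\alpha+d)}/n)^{(1+\beta)/(2+\beta)}$, with $M$ truncated at an explicit power of $n$. The upper and lower bounds match up to constants. We also describe a model on which the procedure of Puchkin and Spokoiny keeps its rate and no classifier can avoid its logarithmic payment for adaptation.

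**Mathematics Subject Classification.** 62H30, 62G08, 62C20.

**Keywords.** Multiclass classification, nearest neighbors, adaptation, minimax lower bounds.

## Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\sim\mathcal D$, with $X\in[0,1]^d$ and $Y\in\{1,\dots,M\}$. Put $\eta_m(x)=\mathbb P(Y=m\mid X=x)$. The quality of a classifier $f$ is measured by its excess risk
$$
\mathcal E(f)=\mathbb E_X\Big[\max_m\eta_m(X)-\eta_{f(X)}(X)\Big].
$$

The binary problem is well understood. Suppose that the class probabilities are $\alpha$-Hölder, the margin exponent is $\beta$, and the density of $X$ is bounded away from zero on a regular support. Audibert and Tsybakov [1] obtained the rate $n^{-r}$, where
$$
r=\frac{\alpha(1+\beta)}{2\alpha+d},
$$
and proved its optimality for $\alpha\beta\le d$. Nearest neighbor rules attain it for $\alpha\le1$, and they have been studied under weaker conditions on the density [5, 6, 18]. When $\alpha\beta<d$, an unknown $\alpha$ costs nothing, because one can aggregate or select classifiers on a validation sample [10, 13]. A recent result of this kind for anisotropic smoothness is given in [17].

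With more than two classes, different classes may need different amounts of smoothing. This observation motivates the multiclass spatial stagewise aggregation (MSSA) of Puchkin and Spokoiny [14], which builds on [2] and selects a number of neighbors for every class and test point. For a density bounded away from zero, Theorem 3.1 of [14] gives
$$
\mathbb E\,\mathcal E(\widehat f)\lesssim\Big(\frac{M^3\log n}{n}\Big)^{r}.\tag{0.1}
$$
That theorem assumes one Hölder condition for all classes, as does the later multiclass analysis [9]. Under this assumption a common number of neighbors is already rate optimal, so these results do not show whether a classifier can adapt to each class separately.

We answer this question in a model where smoothness is required only of the classes that win narrowly somewhere. Our contributions are the following.

- We find the minimax excess risk up to constants, uniformly in $M\ge4$. Not knowing which classes are smooth is free for all $M$ if and only if $\beta\le d/(\alpha+d)$. Above this threshold it can cost a power of $n$.
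- We find the best bound of the form (0.1) in this model. For $\alpha\beta\le d$, the smallest possible exponent of $M$ is $\big(\frac{\alpha\beta}{d}-\frac{\alpha}{\alpha+d}\big)_+$. For $\alpha\beta>d$, no classifier satisfies such a bound, even with four classes.
- If the rough classes neither win nor lose narrowly, MSSA keeps the rate $(\log n/n)^r$ for fixed $M$. For $d\le\alpha\beta<2\alpha+d$, we show that no classifier adapting to $\alpha$ can improve this logarithm.

Several ideas come from other settings. Ignoring poorly estimated alternatives is the principle of pessimism in offline learning [15]. The obstacle to doing so adaptively is akin to the nonexistence of adaptive confidence intervals [12]. Polynomial costs of adaptation are known for contextual bandits [7] and multitask learning [8], whereas here the learner has a single, fully labeled i.i.d. sample. Our logarithmic lower bound uses the two-point argument of Lepski [11] and Brown and Low [3]. To the best of our knowledge, the multiclass construction, the resulting dependence on $M$, and the matching procedure are new.

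Section 1 introduces the model, Section 2 describes the procedure, and Section 3 states the results. Appendix A proves the main theorem. Auxiliary results and the remaining proofs are in Appendices B and C.

## 1. Preliminaries and notations

Let $\mathcal X\subseteq[0,1]^d$ be the support of $\mathbb P_X$, and let $\eta_{(1)}\ge\eta_{(2)}\ge\dots$ be the ordered class probabilities. Define
$$
\Delta_m(x)=\eta_m(x)-\max_{l\ne m}\eta_l(x).
$$
Given $\tau>0$, we say that class $m$ *wins narrowly* at $x$ if $0\le\Delta_m(x)<\tau$.

Throughout, we fix $d\ge1$, $\alpha\in(0,1]$, $\beta\ge0$, $L>0$, $B\ge10^\beta$, $\tau\in(0,1/20]$ and $\varkappa\in(0,\varkappa_d]$, where $\varkappa_d$ is the constant of Lemma B.3. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on these parameters unless stated otherwise. The sample size is assumed to exceed such a constant. We write
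$$
D=\frac d\alpha,\qquad \zeta=\frac{D}{1+D}=\frac d{\alpha+d}.
$$

The first two assumptions are those of [14] in the case of a density bounded away from zero. The marginal $\mathbb P_X$ has a Lebesgue density, and
$$
\mathbb P_X\big(B(x,h)\big)\ge\varkappa h^d\qquad\text{for all }x\in\mathcal X,\ 0<h\le\sqrt d,\tag{A1}
$$
$$
\mathbb P_X\big(\eta_{(1)}(X)-\eta_{(2)}(X)<u\big)\le Bu^\beta\qquad\text{for all }u>0.\tag{A2}
$$

Every class is regular enough to be estimated consistently. Fix any $\nu$ with $\log^2n\le\nu\le n^{1/(2+\beta+D)}$ and put $\Lambda=(n/\nu)^{1/D}$. We assume
$$
|\eta_m(x)-\eta_m(x')|\le\Lambda\|x-x'\|^\alpha\qquad\text{for all }m\text{ and all }x,x'\in\mathcal X.\tag{A3}
$$
Thus a nearest neighbor estimate has a small bias as long as it uses $o(\nu)$ neighbors.

Finally, there is a set $S\subseteq\{1,\dots,M\}$ of *smooth* classes, and the other, *rough*, classes never win narrowly:
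$$
|\eta_m(x)-\eta_m(x')|\le L\|x-x'\|^\alpha\qquad\text{for all }m\in S,\ x,x'\in\mathcal X,\tag{A4}
$$
$$
\Delta_m(x)\notin[0,\tau)\qquad\text{for all }m\notin S,\ x\in\mathcal X.\tag{A5}
$$

Let $\mathcal P(S)$ be the set of distributions satisfying (A1)–(A5), and let $\mathcal P=\bigcup_S\mathcal P(S)$. The smoothness assumption of [14] corresponds to $S=\{1,\dots,M\}$. Our rates involve
$$
\varepsilon_n=n^{-\frac1{2+D}},\qquad M_n=n^{\frac D{2+\beta+\zeta D}},\qquad t_n=\Big(\frac{(M\wedge M_n)^{\zeta}}n\Big)^{\frac1{2+\beta}}.
$$
Direct substitution gives $\varepsilon_n^{1+\beta}=n^{-r}$ and
$$
t_n\le M_n^{-1/D},\quad\text{with equality if }M\ge M_n.\tag{1.1}
$$

## 2. The algorithm

The procedure first uses a few neighbors to classify the points that have a clear winner. At the remaining points the winner is smooth, so it uses many neighbors and compares only the classes in a set $T$. This set is chosen on a validation sample. The inputs are an accuracy $t\in[\varepsilon_n,1]$ and constants $a_1,a_2$, which are specified in Appendix A.

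**Algorithm 2.1.** Use the first $n_1=\lfloor n/2\rfloor$ observations in steps 1–4. Let $\mathbb P_n$ be the empirical measure of the other $n_2=n-n_1$ observations. Break ties between classes in favor of the smaller label, and let a maximum over an empty set be zero.

1. *Pilot estimates.* Compute the label frequencies among the $\lceil\log^{3/2}n\rceil$ nearest neighbors of $x$. Let $U$ be the set of points where the two largest frequencies differ by at most $\tau/2$.

2. *Scores.* Let $\widetilde\eta_m(x)$ be the frequency of class $m$ among the $\lceil\varepsilon_n^{-2}\rceil$ nearest neighbors of $x$, and let $\widehat\pi_m$ be its overall frequency. Put
$$
c_m=a_1\widehat\pi_m^{1/(1+D)},\qquad s_m(x)=\widetilde\eta_m(x)\wedge c_m,\qquad s_T(x)=\max_{m\in T}s_m(x).
$$

3. *Candidates.* Outside $U$, let $f_T(x)$ be the class with the largest pilot estimate. On $U$, let $f_T(x)=\operatorname{argmax}_{m\in T}s_m(x)$ if $s_T(x)\ge t$, and let $f_T(x)=0$ otherwise. Here $0$ is a dummy label with $\eta_0\equiv0$. Let $\mathcal T$ consist of all sets of at most $N_t=M\wedge\lceil t^{-1/\alpha}\rceil^d$ classes.

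4. *Levels.* For $0\le j\le\lfloor\log_2(1/t)\rfloor$ put
$$
q_j=2^jt,\qquad H_j=\{m:c_m\ge q_j\},\qquad v_j=1+\log\big|\{T\cap H_j:T\in\mathcal T\}\big|,\qquad y_j=\frac{v_j+\log^2n}{n_2}.
$$
Partition $U$ into the sets
$$
U_0(T)=U\cap\{s_T<2t\},\qquad U_j(T)=U\cap\{q_j\le s_T<2q_j\}\quad(j\ge1),
$$
and put $V_j(T,T')=U_j(T)\cap\{f_T\ne f_{T'}\}$.

5. *Selection.* Call $T\in\mathcal T$ *admissible* if, for all $j$ and all $T'\in\mathcal T$,
$$
\mathbb P_n\big(X\in V_j(T,T'),\,Y=f_T(X)\big)\le a_2q_j\,\mathbb P_n\big(X\in V_j(T,T')\big)+y_j.\tag{2.1}
$$
Return $f_{\widehat T}$, where $\widehat T$ minimizes $\mathbb P_n(Y\ne f_T(X))$ over the admissible sets.

The empty set is always admissible. Replacing the dummy label by any true label can only reduce the risk.

Condition (2.1) discards candidates whose predictions are correct much more often than their scores suggest. For the remaining candidates, the scores control the variance of the validation error. This gives the exponent $\zeta<1$ of $M$ below.

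## 3. Theoretical properties

### 3.1. Main result

**Theorem 3.1.** *The following statements hold uniformly in $M\ge4$ and $\nu$.*

*(i) If $S$ is known, the classifier $f_S$ with $t=\varepsilon_n$ satisfies*
$$
\sup_{\mathcal D\in\mathcal P(S)}\mathbb E\,\mathcal E(f_S)\lesssim n^{-\frac{\alpha(1+\beta)}{2\alpha+d}}.
$$

*(ii) If $S$ is unknown, then*
$$
\inf_{\widehat f}\sup_{\mathcal D\in\mathcal P}\mathbb E\,\mathcal E(\widehat f)\ \asymp\ n^{-\frac{\alpha(1+\beta)}{2\alpha+d}}+\left(\frac{(M\wedge M_n)^{\frac d{\alpha+d}}}{n}\right)^{\frac{1+\beta}{2+\beta}},\tag{3.1}
$$
*where the infimum is over all classifiers. Algorithm 2.1 with $t=\varepsilon_n\vee t_n$ attains this rate.*

The lower bound applies to classifiers that know every parameter except $S$. Hence the second term of (3.1) is entirely due to not knowing which classes are smooth. For example, let $d=\alpha=\beta=1$. Then $n^{-2/3}$ is attainable when $S$ is known, while the minimax rate for unknown $S$ is $\min\{M^{1/3}n^{-2/3},\,n^{-4/7}\}$.

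The exponent $d/(\alpha+d)$ has the following origin. A smooth class whose probability reaches $q$ has total mass at least of order $q^{1+D}$. So $N$ such classes can all be winners only at a height $q\lesssim N^{-1/(1+D)}$, where their label indicators have variance at most $q$. Each apparently smooth class may in fact be rough and hide a dip exactly where it seems to win. This creates $N$ testing problems of total variance $Nq\asymp N^\zeta$. The effect saturates at $M_n$, because only $O(t^{-D})$ smooth classes are needed to approximate their maximum within $t$.

For comparison, the standard bound for selecting among the $2^M$ classifiers $f_T$ has the remainder $(M/n)^{(1+\beta)/(2+\beta)}$, see [10, 13]. This is too large by a power of $M$.

Theorem 3.1 determines the best bound of the form (0.1) on $\mathcal P$.

**Corollary 3.2.** *Let $\gamma,c\ge0$. The minimax risk over $\mathcal P$ is $O\big((M^\gamma\log^cn/n)^r\big)$ uniformly in $M\ge4$ if and only if*
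$$
\alpha\beta\le d\qquad\text{and}\qquad\gamma\ge\frac{\alpha\beta}d-\frac\alpha{\alpha+d}.
$$
*In particular, the rate $n^{-r}$ is attainable for all $M$ if and only if $\beta\le d/(\alpha+d)$.*

No such payment occurs for $M=2$. In that case either both classes satisfy (A4) or no class wins narrowly, and $f_{\{1,2\}}$ has the rate $n^{-r}$ in both situations.

We do not treat $M=3$, vanishing densities, or values of $\nu$ outside the stated range. Algorithm 2.1 uses exhaustive search and the values of $\alpha$ and $\beta$. Its purpose is to show that the lower bound is sharp.

### 3.2. Comparison with the MSSA procedure

We recall MSSA [14] with the rectangular kernel and the grid $n_k=3^{k-1}\le n$. Let $\widetilde\theta_m^{(k)}(x)$ be the frequency of class $m$ among the $n_k$ nearest neighbors of $x$, truncated to $[\frac1{2M},1-\frac1{2M}]$. Start with $\widehat\theta_m^{(1)}=\widetilde\theta_m^{(1)}$, and for $k\ge2$ put
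$$
\widehat\theta_m^{(k)}=\begin{cases}\widetilde\theta_m^{(k)},&\text{if }n_k\,\mathcal K\big(\widetilde\theta_m^{(k)},\widehat\theta_m^{(k-1)}\big)\le z_k,\\ \widehat\theta_m^{(k-1)},&\text{otherwise.}\end{cases}
$$
Here $\mathcal K$ is the Kullback–Leibler divergence between Bernoulli distributions. The prediction is the class with the largest final estimate.

For $\alpha\beta>d$, Theorem 3.1 shows that neither MSSA nor any other rule satisfies (0.1) on $\mathcal P$. The obstacle comes from rough classes that lose narrowly. To exclude them, take $\nu=\log^2n$ and let $\mathcal P^\circ_\alpha\subseteq\mathcal P$ be the model in which (A5) is strengthened to
$$
|\Delta_m(x)|\ge\tau\qquad\text{for all }m\notin S,\ x\in\mathcal X.\tag{A6}
$$

**Theorem 3.3.** *Fix $M\ge4$ and allow constants to depend on it.*

*(i) Let $z_k=C_0\log n$ with a sufficiently large $C_0=C_0(M,\beta)$. Then, for every $\alpha\in(0,1]$, MSSA has mean excess risk $O\big((\log n/n)^r\big)$ uniformly over $\mathcal P_\alpha^\circ$.*

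*(ii) Let $\alpha<\alpha'\le1$ and $d\le\alpha\beta<2\alpha+d$, with $r$ computed from $\alpha$. Suppose that $\widehat f$ has mean excess risk $O(n^{-r-\delta})$ uniformly over $\mathcal P^\circ_{\alpha'}$, for some $\delta>0$. Then there is $c_\delta>0$ such that, for all large $n$,*
$$
\sup_{\mathcal D\in\mathcal P_\alpha^\circ}\mathbb E\,\mathcal E(\widehat f)\ge c_\delta\Big(\frac{\log n}n\Big)^{r}.
$$

Since $r$ increases with $\alpha$, part (ii) applies to every classifier that matches the bound of part (i) at $\alpha'$ up to logarithmic factors. In this range, the logarithm paid by MSSA is therefore the exact price of adaptation.

## Appendix A. Proof of Theorem 3.1

Step 1 proves part (i). Steps 2 and 3 prove the upper bound in (3.1), and Steps 4 and 5 prove the lower bound.

We call a probability *negligible* if it is $O(n^{-a})$ for every $a>0$, uniformly in $M$, $\nu$, the distribution and the test point. Events of negligible probability do not affect the risk bounds. We write $\operatorname{reg}_T(x)=\eta_{(1)}(x)-\eta_{f_T(x)}(x)$.

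### A.1. Step 1: pointwise guarantees for the scores

Fix $\mathcal D\in\mathcal P(S)$ and take $a_1^{1+D}=4(2L+1)^D/\varkappa$. Let $\overline\eta_m(x)$ be the conditional mean of $\widetilde\eta_m(x)$ given the features, and put
$$
e(x)=\max_m|\widetilde\eta_m(x)-\overline\eta_m(x)|.
$$

**Lemma A.1.** *There is a constant $C_1$ such that, for each $x\in\mathcal X$, the following hold except with negligible probability.*

*(a) If $x\notin U$, the pilot prediction is the Bayes label. If $x\in U$, every Bayes label belongs to $S$.*

*(b) For all $m\in S$,*
$$
|s_m(x)-\eta_m(x)|\le e(x)+C_1\varepsilon_n\qquad\text{and}\qquad\eta_m(x)\le4s_m(x)+C_1\varepsilon_n.
$$

*Proof.* Apply Lemma B.1 to the pilot estimates with $u=\log^{5/4}n$. By (A3), their bias is $O\big((\log^{3/2}n/\nu)^{1/D}\big)=o(1)$, and their stochastic error is also $o(1)$. So they are all accurate within $\tau/5$. An estimated lead larger than $\tau/2$ then identifies the Bayes label. On $U$ we have $\eta_{(1)}-\eta_{(2)}\le\tau/2+2\tau/5<\tau$, and (A5) gives (a).

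Next, consider $m\in S$ with $p_m=\max_{\mathcal X}\eta_m\ge\varepsilon_n$. We have $\eta_m\ge p_m/2$ within distance $(p_m/(2L+1))^{1/\alpha}$ of a maximizer. By (A1),
$$
\mathbb P(Y=m)\ge\tfrac\varkappa2(2L+1)^{-D}p_m^{1+D}\gtrsim\frac1{n\varepsilon_n}.
$$
In particular, there are $O(n)$ such classes. By Chernoff's bound, all of them satisfy $\widehat\pi_m\ge\mathbb P(Y=m)/2$, and hence $c_m\ge p_m$, except with negligible probability. Therefore
$$
\eta_m(x)\le c_m\vee\varepsilon_n\qquad\text{for all }m\in S.\tag{A.1}
$$

Lemma B.1(a) with $u=k=\lceil\varepsilon_n^{-2}\rceil$ gives $|\overline\eta_m(x)-\eta_m(x)|\le C_1\varepsilon_n/2$ for all $m\in S$, where we may take $C_1\ge2$. Together with (A.1), this proves the first inequality in (b).

The second inequality is trivial unless $\eta_m(x)\ge C_1\varepsilon_n$. At most $1/\varepsilon_n$ smooth classes satisfy this condition. For each of them, $\overline\eta_m(x)\ge\eta_m(x)/2$ and $k\overline\eta_m(x)\ge1/\varepsilon_n$. Chernoff's bound, conditionally on the features, gives $\widetilde\eta_m(x)\ge\eta_m(x)/4$ for all of them, except with negligible probability. Also $c_m\ge\eta_m(x)$ by (A.1). ∎

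**Lemma A.2.** *Let $t\ge\varepsilon_n$, and let $T\subseteq S$ be a nonrandom set such that*
$$
\max_{m\in T}\eta_m\ge\max_{m\in S}\eta_m-2L\sqrt d\,t\qquad\text{on }\mathcal X.\tag{A.2}
$$
*Then $\mathbb E\,\mathcal E(f_T)\lesssim t^{1+\beta}$.*

*Proof.* Fix $x$ and work on the event of Lemma A.1. If $x\notin U$, then $\operatorname{reg}_T(x)=0$. If $x\in U$, then $\eta_{(1)}(x)\le s_T(x)+e(x)+Ct$. Moreover, either $s_T(x)<t$, or the predicted class has probability at least $s_T(x)-e(x)-C_1t$. In all cases,
$$
\operatorname{reg}_T(x)\le\xi(x):=C't+2e(x).
$$
Lemma B.1(b) gives $\mathbb E\,\xi(x)^{2+\beta}\lesssim t^{2+\beta}$. A nonzero value of $\operatorname{reg}_T(x)$ is at least $g(x)=\eta_{(1)}(x)-\eta_{(2)}(x)$. Hence, up to a negligible term,
$$
\mathbb E\operatorname{reg}_T(x)\le\mathbb E\big[\xi(x)\mathbf 1(\xi(x)\ge g(x))\big]\lesssim t\min\big\{1,(t/g(x))^{1+\beta}\big\}.
$$
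Integrate over $\{g<t\}$ and over the sets $\{2^it\le g<2^{i+1}t\}$, $i\ge0$. By (A2), the result is $O\big(t^{1+\beta}\sum_{i\ge0}2^{-i}\big)$. ∎

Taking $T=S$ and $t=\varepsilon_n$ proves part (i).

### A.2. Step 2: counting the candidates

In Steps 2 and 3 we take $t=\varepsilon_n\vee t_n$. By (1.1), $N_t\le2^d(M\wedge M_n)$, so
$$
N_t^\zeta/n\lesssim t^{2+\beta}.\tag{A.3}
$$

Divide $[0,1]^d$ into $\lceil t^{-1/\alpha}\rceil^d$ equal cubes. In each cube meeting $\mathcal X$, choose a point of $\mathcal X$ and a class maximizing $\eta_m$ over $m\in S$ at that point. Let $T_0$ be the set of chosen classes, with $T_0=\varnothing$ if $S=\varnothing$. Then $T_0\in\mathcal T$, and (A4) implies (A.2). Therefore
$$
\mathbb E\,\mathcal E(f_{T_0})\lesssim t^{1+\beta}.\tag{A.4}
$$

**Lemma A.3.** *The set $U_j(T)$ and the restriction of $f_T$ to it depend on $T$ only through $T\cap H_j$. The set $V_j(T,T')$ depends on $(T,T')$ only through $T\cap H_j$ and $T'\cap H_j$. Moreover,*
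$$
\sum_jq_jv_j\lesssim N_t^\zeta.
$$

*Proof.* A class outside $H_j$ has a score below $q_j$ everywhere. For $j\ge1$, it cannot affect $U_j(T)$, and it cannot beat or tie the class that $f_T$ predicts there. For $j=0$, it affects neither $U_0(T)$ nor any prediction. This proves the first two statements.

Put $q_*=a_1N_t^{-1/(1+D)}$. Since $\sum_m\widehat\pi_m=1$,
$$
|H_j|\le(a_1/q_j)^{1+D}=N_t(q_*/q_j)^{1+D}.
$$
A set with at most $h$ elements has at most $2^h$ subsets. If $h\ge N_t$, it has at most $(eh/N_t)^{N_t}$ subsets of size at most $N_t$. Thus
$$
v_j\le1+\begin{cases}N_t(q_*/q_j)^{1+D},&q_j\ge q_*,\\ N_t\big(1+(1+D)\log(q_*/q_j)\big),&q_j<q_*.\end{cases}
$$
The $q_j$ form a geometric sequence with sum at most $2$. Hence $\sum_jq_jv_j\lesssim1+N_tq_*\lesssim N_t^\zeta$. ∎

### A.3. Step 3: a bound for the selected classifier

We first show that $T_0$ is admissible, except with negligible probability. By independence and a union bound, we may assume that the second inequality of Lemma A.1(b) holds at all validation points. At such a point $x\in U_j(T_0)$, the predicted label has probability at most $(8+C_1)q_j$.

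Set $a_2=2(8+C_1)$, and condition on the first half of the sample and on the validation features. For each $j$ there are at most $e^{v_j}$ sets $V_j(T_0,T')$. Lemma B.2(a) with $u=v_j+\log^2n$ and a union bound give (2.1) for $T_0$.

The same argument, conditionally on the first half only, shows that except with negligible probability
$$
\mathbb P_n\big(X\in V_j(T,T_0)\big)\le2\,\mathbb P_X\big(V_j(T,T_0)\big)+y_j\qquad\text{for all }j\text{ and }T\in\mathcal T.\tag{A.5}
$$

Now condition on the first half. Let $\mathbb PZ$ denote the mean of a function $Z(X,Y)$ under $\mathcal D$. Put $\lambda_j=t/(2q_j)\le1/2$ and
$$
Z_j^T=\mathbf 1\big(X\in U_j(T)\big)\big[\mathbf 1(Y=f_{T_0}(X))-\mathbf 1(Y=f_T(X))\big],
$$
$$
W_j=\max_{T\in\mathcal T}\Big(\mathbb PZ_j^T-\mathbb P_nZ_j^T-\lambda_j\mathbb P_n(Z_j^T)^2\Big)_+.
$$
There are at most $e^{v_j-1}$ distinct functions $Z_j^T$. By Lemma B.2(b), the conditional probability that $\lambda_jn_2W_j>u$ is at most $\min\{1,e^{v_j-1-u}\}$. So the conditional mean of $W_j$ is at most $v_j/(\lambda_jn_2)=2q_jv_j/(tn_2)$. Lemma A.3, (A.3) and $q_j\ge t$ give
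$$
\mathbb E\sum_j(W_j+y_j)\lesssim\frac{N_t^\zeta}{nt}+\frac{\log^3n}n\lesssim t^{1+\beta}.\tag{A.6}
$$
The last step also uses $t\ge n^{-1/(2+\beta)}$.

Observe that
$$
(Z_j^T)^2=Z_j^T+2\cdot\mathbf 1\big(X\in V_j(T,T_0),\,Y=f_T(X)\big).
$$
For admissible $T$, this identity, (2.1) and (A.5) imply
$$
\mathbb PZ_j^T\le(1+\lambda_j)\mathbb P_nZ_j^T+2a_2t\,\mathbb P_X\big(V_j(T,T_0)\big)+(a_2+1)y_j+W_j.\tag{A.7}
$$
Since both regrets are nonnegative,
$$
\frac{\mathbb PZ_j^T}{1+\lambda_j}=\int_{U_j(T)}\frac{\operatorname{reg}_T-\operatorname{reg}_{T_0}}{1+\lambda_j}\,d\mathbb P_X\ge\int_{U_j(T)}\Big(\frac12\operatorname{reg}_T-\operatorname{reg}_{T_0}\Big)d\mathbb P_X.
$$

Take $T=\widehat T$, divide (A.7) by $1+\lambda_j$, and sum over $j$. The sum $\sum_j\mathbb P_nZ_j^{\widehat T}$ is the validation error of $f_{\widehat T}$ minus that of $f_{T_0}$. It is nonpositive because $T_0$ is admissible. Outside $U$ the two classifiers agree, so $\frac12\operatorname{reg}_{\widehat T}-\operatorname{reg}_{T_0}\le0$ there. We obtain
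$$
\frac12\mathcal E(f_{\widehat T})-\mathcal E(f_{T_0})\le2a_2t\,\mathbb P_X(f_{\widehat T}\ne f_{T_0})+\sum_j\big((a_2+1)y_j+W_j\big).
$$

Wherever two classifiers disagree, one of them has regret at least $\eta_{(1)}-\eta_{(2)}$. Thus (A2) gives, for every $u>0$,
$$
\mathbb P_X(f_{\widehat T}\ne f_{T_0})\le Bu^\beta+\frac{\mathcal E(f_{\widehat T})+\mathcal E(f_{T_0})}u.
$$
With $u=8a_2t$, we conclude that except with negligible probability
$$
\mathcal E(f_{\widehat T})\lesssim\mathcal E(f_{T_0})+t^{1+\beta}+\sum_j(y_j+W_j).
$$
Taking expectations and using (A.4) and (A.6) proves the upper bound in (3.1).

### A.4. Step 4: a construction for the lower bounds

In all the lower bounds, one rough class wins clearly on most of the support. The other classes compete only on a few small cubes.

Take integers $\ell\ge1$ and $1\le N\le\ell^d$, and a number $0<\rho\le1/(6\ell)$. Divide $[0,1]^d$ into $\ell^d$ equal cells. From $N$ of these cells remove the concentric open cube of side $3\rho$, and let $G_0$ be what remains of $[0,1]^d$. At the center of each removed cube put back a closed cube of side $\rho$. We call these cubes $G_1,\dots,G_N$ *islands*.

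Let $\mathbb P_X$ be uniform on $\mathcal X=G_0\cup G_1\cup\dots\cup G_N$. The sets $G_0,\dots,G_N$ are at distance at least $\rho$ from each other. The volume of $\mathcal X$ is at least $1/2$, so each island has mass $w\in[\rho^d,2\rho^d]$. Assumption (A1) holds by Lemma B.3.

We will prescribe the probabilities $g_0,g_1,\dots$ of several classes, called *contenders*. The remainder $R=1-\sum_ig_i$ is assigned to $F$ further classes, called *fillers*. On $G_0$ the first filler receives all of $R$, and on the islands each filler receives $R/F$. Any unused classes have probability zero and are smooth.

Each family below satisfies the following conditions for some $t=o(1)$.

- **(C1)** Every $g_i$ is at most $0.3$, and $R\ge0.4$.
- **(C2)** On each island, one contender exceeds all other classes by at least $t$.
- **(C3)** $Nw\le t^\beta$ and $n\rho^d\ge\nu$.

On $G_0$ the first filler wins by at least $0.1$, so the fillers satisfy (A5). The probability in (A2) is zero for $u\le t$, and at most $t^\beta\le u^\beta$ for $t<u\le0.1$. For $u>0.1$ we have $Bu^\beta\ge1$. Hence (A2) holds. Condition (C3) gives $\Lambda\rho^\alpha\ge1$, so (A3) needs to be checked only within each $G_i$.

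Suppose that one contender changes by at most $2t$ on a set of mass $w'$, staying above $q/2$ there for some $q\le1$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence shows that the divergence between the two laws of the sample is at most
$$
nw'\Big(\frac{4t^2}{q/2}+\frac{4t^2}{0.4}\Big)\lesssim\frac{nw't^2}q.\tag{A.8}
$$

Finally, consider distributions $\mathcal D_\sigma$, $\sigma\in\{0,1\}^N$, such that flipping $\sigma_j$ changes the winner on $G_j$. Suppose that each flip changes the law of the sample by a divergence of at most $K$. At any $x\in G_j$, the two probabilities of missing the Bayes label then sum to at least $e^{-K}/2$, by the Bretagnolle–Huber inequality [16, Chapter 2]. Averaging over $\sigma$, as in Assouad's lemma, gives for every classifier
$$
\max_\sigma\mathbb E_\sigma\mathcal E(\widehat f)\ge\tfrac14e^{-K}Nwt.\tag{A.9}
$$

### A.5. Step 5: the lower bound

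**The term $t_n^{1+\beta}$.** We use $N=\ell^d$ islands, each with its own contender. Put
$$
q=\kappa_1N^{-1/(1+D)},\qquad b_j(x)=\big(q-L\operatorname{dist}(x,G_j)^\alpha\big)_+,\qquad F=\lceil2/q\rceil.
$$
Each $b_j$ is $\alpha$-Hölder with constant $L$. At any point, the number of nonzero $b_j$ is at most
$$
\big(2\ell(q/L)^{1/\alpha}+2\big)^d\le C(1+q^DN)\le C(\kappa_1+\kappa_1^{1+D})/q.
$$
Fix $\kappa_1\le0.1$ so small that this is at most $1/(10q)$. The construction will use $N+1+F\le C_2N$ classes, where $C_2=3+2/\kappa_1$.

Write $\overline M=M\wedge M_n$, and suppose first that $\overline M\ge C_2$. Choose
$$
\ell=\big\lfloor(\overline M/C_2)^{1/d}\big\rfloor,\qquad t=\kappa_2t_n,\qquad\rho=\frac{t^{\beta/d}}{6\ell}.
$$
Then $N\asymp\overline M$, at most $M$ classes are used, and $Nw\asymp t^\beta$ with $Nw\le t^\beta$. By (1.1), $t\le\kappa_2N^{-1/D}$. So a sufficiently small constant $\kappa_2\le1$ ensures
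$$
4t\le q,\qquad2t\le L(2\ell)^{-\alpha}.\tag{A.10}
$$

For $\sigma\in\{0,1\}^N$, define the contenders by
$$
g_0\equiv q-t,\qquad g_j=b_j-2t\sigma_j\mathbf 1_{G_j},\quad1\le j\le N.
$$
Their sum is at most $0.2$, so (C1) holds. Distinct islands are at distance at least $1/(2\ell)$. By (A.10), on $G_j$ we have $g_i\le q-2t$ for $i\notin\{0,j\}$, and each filler has probability at most $q/2\le q-2t$. Thus contender $j$ wins on $G_j$ by $t$ if $\sigma_j=0$, and contender $0$ wins there by $t$ if $\sigma_j=1$. This gives (C2).

Declare the fillers and the contenders with $\sigma_j=1$ rough, and all other classes smooth. Then (A4) holds. A contender with $\sigma_j=1$ wins nowhere, so (A5) holds too.

Since $Nq\asymp N^\zeta\asymp nt^{2+\beta}$, we have
$$
\frac{n\rho^dt^2}q\asymp\frac{nt^{2+\beta}}{Nq}\asymp1.\tag{A.11}
$$
Together with (A.10) and (1.1), this yields
$$
n\rho^d\gtrsim1/t\ge n^{1/(2+\beta+\zeta D)}.
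$$
As $\zeta<1$, it follows that $n\rho^d/\nu\to\infty$. This proves (C3) and shows that $\rho^{-\alpha}=o(\Lambda)$.

Within each $G_i$, our bound on the number of nonzero $b_j$ shows that all class probabilities have Hölder constant at most
$$
L/q\lesssim N^{1/D}\le\rho^{-\alpha}=o(\Lambda).
$$
So (A3) holds, and every $\mathcal D_\sigma$ belongs to $\mathcal P$. By (A.8) and (A.11), $K\lesssim1$. Now (A.9) gives a lower bound of order $t_n^{1+\beta}$.

If $\overline M<C_2$, take instead $\ell=N=1$, $q=0.3$, $b_1\equiv q$ and $F=2$, keeping the formulas for $t$, $\rho$, $g_0$ and $g_1$. This uses four classes. Here $0.4\le R\le0.4+3t$, so $R/2\le q-2t$ for large $n$, and (C1) and (C2) hold. Relation (A.11) and the argument after it are unchanged.

**The term $\varepsilon_n^{1+\beta}$.** If $\beta\ge D$, then $\varepsilon_n\le t_n$ and nothing remains to be proved. If $\beta<D$, take
$$
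t=\varepsilon_n,\qquad\rho=(2t/L)^{1/\alpha},\qquad\ell=\lfloor1/(6\rho)\rfloor,\qquad N=\lfloor t^\beta\ell^d\rfloor\asymp t^{\beta-D}.
$$
Use two fillers and the two contenders
$$
g_0\equiv0.3-t,\qquad g_1=0.3-2t\sum_{j=1}^N\sigma_j\mathbf 1_{G_j}.
$$
Both contenders are smooth, because $2t=L\rho^\alpha$. All class probabilities are constant on each $G_i$, and (C1) and (C2) hold as in the preceding paragraph. Moreover, $Nw\le t^\beta$ and $n\rho^d\asymp t^{-2}\gg\nu$, which gives (C3).

By (A.8), $K\lesssim n\rho^dt^2\asymp1$. Since $Nw\asymp t^\beta$, inequality (A.9) gives a lower bound of order $\varepsilon_n^{1+\beta}$. This completes the proof of Theorem 3.1. ∎

## Appendix B. Auxiliary results

**Lemma B.1.** *Assume (A1), and consider the $k$ nearest neighbors of $x\in\mathcal X$ in a sample of size $n'$. Let $\widetilde\eta$ be the vector of their label frequencies, and let $\overline\eta$ be its conditional mean given the features. For $u>0$, each of the following holds with probability at least $1-e^{-u}$.*

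*(a) All $k$ neighbors lie within distance $\big((2k+8u)/(\varkappa n')\big)^{1/d}$ of $x$.*

*(b) $\max_m|\widetilde\eta_m-\overline\eta_m|\le(1+\sqrt u)/\sqrt k$.*

*Proof.* Part (a) is trivial if the radius exceeds $\sqrt d$. Otherwise, the number of observations in the ball is binomial with mean $\mu\ge2k+8u$. It is below $\mu/2$ with probability at most $e^{-\mu/8}$.

For (b), condition on the features. We have $\mathbb E\|\widetilde\eta-\overline\eta\|_2^2\le1/k$, and changing one label changes this norm by at most $\sqrt2/k$. The claim follows from McDiarmid's inequality. ∎

**Lemma B.2.** *Let $u>0$.*

*(a) A sum of independent Bernoulli variables with total mean $\mu$ exceeds $2\mu+u$ with probability at most $e^{-u}$.*

*(b) If $|Z|\le1$ and $0<\lambda\le1/2$, then with probability at least $1-e^{-u}$,*
$$
\mathbb PZ\le\mathbb P_nZ+\lambda\mathbb P_nZ^2+\frac u{\lambda n_2}.
$$

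*Proof.* In (a), the exponential of the sum has mean at most $e^{(e-1)\mu}$. For (b), we use the inequality $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, as in [4]. It gives
$$
\mathbb Pe^{-\lambda Z-\lambda^2Z^2}\le1-\lambda\mathbb PZ\le e^{-\lambda\mathbb PZ}.
$$
Both claims now follow from independence and Markov's inequality. ∎

**Lemma B.3.** *There is $\varkappa_d>0$, depending only on $d$, such that every marginal constructed in Step 4 satisfies (A1) with $\varkappa=\varkappa_d$.*

*Proof.* The density is at least $1$ on $\mathcal X$, so it suffices to bound volumes. Let $u\le1/(4\ell)$. Within each cell, $G_0$ is a union of boxes whose sides are all at least $1/(4\ell)$. Hence every point of $G_0$ lies in a cube of side $u$ contained in $\mathcal X$. The same holds for a point of an island if $u\le\rho$. If $u>\rho$, such a point is within distance $3\rho/2<2u$ of $G_0$.

In all cases, $\mathcal X\cap B(x,3\sqrt d\,u)$ contains a cube of side $u$. This proves the claim for radii $h\le3\sqrt d/(4\ell)$. By monotonicity, it also holds for $h\le2\sqrt d/\ell$ with a smaller constant.

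For $2\sqrt d/\ell<h\le\sqrt d$, every cell meeting $B(x,h/2)$ is contained in $B(x,h)$. These cells cover $B(x,h/2)\cap[0,1]^d$, whose volume is at least a constant times $h^d$. At least half of each cell belongs to $\mathcal X$. ∎

## Appendix C. Additional proofs

### C.1. Proof of Corollary 3.2

The first term of (3.1) always satisfies the required bound. The second term is constant for $M\ge M_n$, so it suffices to consider $M=n^a$ with $0\le a\le a_*=D/(2+\beta+\zeta D)$. Comparing the exponents of $n$ leads to the condition
$$
\frac{1-\zeta a}{2+\beta}\ge\frac{1-\gamma a}{2+D}.
$$
Both sides are affine in $a$. At $a=0$ the condition is $\beta\le D$. At $a=a_*$ it is $\gamma\ge(\beta-\zeta)/D$, because $D-\zeta D=\zeta$.

If both conditions hold, the bound is valid for all $M$ with $c=0$. If one of them fails, the bound is violated by a power of $n$, at $M=4$ or at $M=\lceil M_n\rceil$ respectively. ∎

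### C.2. Proof of Theorem 3.3(i)

We apply the propagation and stability argument of [2, 14] to each class separately. Fix $x\in\mathcal X$, and let $\theta_m$ be the truncation of $\eta_m(x)$ to $[\frac1{2M},1-\frac1{2M}]$. Put $L_m=L$ for smooth classes and $L_m=\Lambda$ for rough ones. With $u=(2+\beta)\log n$, define
$$
\omega_k=2\sqrt{u/n_k},\qquad b_{m,k}=L_m\Big(\frac{2n_k+8u}{\varkappa n}\Big)^{1/D}.
$$
By Lemma B.1, with probability $1-O(n^{-1-\beta})$,
$$
|\widetilde\theta_m^{(k)}-\theta_m|\le b_{m,k}+\omega_k\qquad\text{for all }m\text{ and }k.
$$
We work on this event.

Let $k_m$ be the largest $k$ with $b_{m,k}\le\omega_k$. For a smooth class,
$$
\omega_{k_m}\asymp\psi:=(\log n/n)^{1/(2+D)}.
$$
For a rough class, the defining inequality holds when $n_k\asymp\log n\log\log n$, so $\omega_{k_m}=o(1)$.

For $2\le k\le k_m$, consecutive estimates differ by at most $2\omega_k+2\omega_{k-1}\le6\omega_k$. On the truncation interval, the $\chi^2$-bound gives $\mathcal K(y,y')\le4M(y-y')^2$. Hence all these steps are accepted if $C_0\ge576M(2+\beta)$. By Pinsker's inequality, each later step moves the estimate by at most $\sqrt{z_k/(2n_k)}$. Summing this geometric series shows that the final estimate has error $O(\omega_{k_m})$.

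Suppose that $a$ is a Bayes label and MSSA predicts $b\ne a$. As in [14, Appendix B],
$$
\eta_a-\eta_b\le2(\theta_a-\theta_b).
$$
Indeed, if $\eta_a$ is truncated, then $\theta_a-\theta_b=1-1/M\ge1/2$. If only $\eta_b$ is truncated, then $\theta_a-\theta_b=\eta_a-\frac1{2M}\ge\eta_a/2$. Consequently,
$$
|\Delta_a(x)|\vee|\Delta_b(x)|\le\eta_a(x)-\eta_b(x)\lesssim\omega_{k_a}+\omega_{k_b}=o(1).
$$
By (A6), both classes must be smooth. The regret at $x$ is therefore at most $C\psi$, and it vanishes unless $\eta_{(1)}(x)-\eta_{(2)}(x)\le C\psi$. By (A2), the mean excess risk is $O(\psi^{1+\beta}+n^{-1-\beta})=O(\psi^{1+\beta})$. ∎

### C.3. Proof of Theorem 3.3(ii)

Use the construction of Step 4 with $\ell=N=1$, $F=2$ and
$$
t=\Big(\frac{c\log n}n\Big)^{\frac1{2+D}},\qquad\rho=\frac{t^{\beta/d}}6,
$$
where $c>0$ is chosen below. For $\sigma\in\{0,1\}$, put
$$
g_0\equiv0.3-t,\qquad g_1(x)=0.3-\sigma\big(2t-L\operatorname{dist}(x,G_1)^\alpha\big)_+.
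$$
Conditions (C1) and (C2) hold as before. Condition (C3) holds because $w\le t^\beta$, $\beta<2+D$ and $\nu=\log^2n$.

On the island, the fillers lose by at least $0.1-2.5t\ge\tau$. On $G_0$, the first filler wins and the second loses, each by at least $0.1$. Thus the fillers satisfy (A6). Both contenders are $\alpha$-Hölder with constant $L$, and they are constant when $\sigma=0$. The same is true of the fillers within $G_0$ and within $G_1$. Hence $\mathcal D_0\in\mathcal P^\circ_{\alpha'}$ and $\mathcal D_1\in\mathcal P_\alpha^\circ$.

Since $\beta\ge D$, we have $\rho\le t^{1/\alpha}$. The class probabilities of the two distributions therefore differ on a set of mass $O(t^D)$. By (A.8), the divergence of $\mathcal D_1^{\otimes n}$ from $\mathcal D_0^{\otimes n}$ is at most
$$
Cnt^{2+D}=Cc\log n,
$$
where $C$ does not depend on $c$.

Let $p_\sigma$ be the probability, under $\mathcal D_\sigma$, that $\widehat f$ predicts contender $0$ at an independent uniform point of $G_1$. Then
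$$
\mathbb E_0\,\mathcal E(\widehat f)\ge wt\,p_0,\qquad\mathbb E_1\,\mathcal E(\widehat f)\ge wt\,(1-p_1),\qquad wt\asymp(c\log n/n)^r.
$$
The assumption on $\widehat f$ gives $p_0\le n^{-\delta}$ for large $n$. By the data processing inequality,
$$
p_1\,\delta\log n-\log2\le\mathcal K(p_1,p_0)\le Cc\log n.
$$
With $c=\delta/(4C)$, this gives $p_1\le1/2$ for large $n$. Hence $\mathbb E_1\,\mathcal E(\widehat f)\ge wt/2\ge c_\delta(\log n/n)^r$. ∎
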